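\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Lower bounds for Hessian preconditioned stochastic gradient MCMC with magnitude pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient MCMC can be combined with an inverse Hessian preconditioner to improve mixing, and with magnitude pruning to obtain a sparse model. Wang, Deng and Lin use both, and bound the bias of the recursion without pruning. In this work, we show that this bound cannot be extended to the recursion that prunes after every step and lets pruned weights return. The extension fails even for a Gaussian posterior with exact gradients, the exact inverse Hessian and vanishing step sizes. The cause is that the preconditioner scales the injected noise, and the noise decides which weights return. We prove a finite-time bound on how often a weight with a small diagonal entry is retained. It holds for small steps and adaptive dense preconditioners with bounded spectrum, when each coordinate of the drift is a linear restoring force plus a bounded term. Two examples with independent Gaussian weights and vanishing step sizes give sharp long-run thresholds for the standardized mean $z$ that a weight needs in order to survive. With two weights and variance ratio $\kappa\to\infty$, the threshold is $z^2=2c_*\sqrt\kappa$ for an explicit constant $c_*$. With $d\to\infty$ weights in two equal groups, a fixed ratio $\kappa>1$, and at most a quarter of the weights retained, it is $z^2=2(\kappa-1)\log d$.
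\end{abstract}

\section{Introduction}

Bayesian learning with many parameters relies on samplers whose steps are as cheap as those of an optimizer. Stochastic gradient Langevin dynamics (SGLD) \cite{WT} is the standard example. It perturbs a mini-batch gradient step by Gaussian noise, and the bias of its weighted averages vanishes as the step size decreases \cite{CDC}. When the parameters have different scales, the gradient and the noise are rescaled by a preconditioner, which may be diagonal \cite{pSGLD} or of quasi-Newton type \cite{HAMCMC}. When a small model is wanted, the weights of lowest magnitude are set to zero during sampling \cite{DZLL}.

Wang, Deng and Lin \cite{WDL} bring these two devices together. Their sampler averages L-BFGS approximations of the inverse Hessian, and it contains a pruning step inside the sampling loop. Their bias estimate tends to zero up to the error of the Hessian approximation. The estimate concerns the recursion without pruning, while their best PDE results are obtained with pruning. It is therefore natural to ask whether the estimate extends, at least for a perfect Hessian and with the posterior restricted to sparse vectors as the target.

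Several lines of earlier work are close to this question. Rensmeyer and Niggemann \cite{RN} show that a position-dependent preconditioner causes a permanent bias when the correction drift is omitted. That bias is absent for the constant matrices in our examples. Magnitude pruning of a trained model is known to be sensitive to curvature and to the scaling of the parameters \cite{OBD,KOG,LSTO}. The effect studied here arises during sampling, and it can remove the weights that are largest under the posterior. Projected Langevin algorithms are well understood on convex sets \cite{BEL,Lam}, and random walks have been studied on cubical complexes \cite{Nye}. Two classical observations suggest that pruning may behave differently. A Newton step followed by a Euclidean projection need not be a descent step \cite{Ber}, and changing a random walk at a single point can change its diffusion limit \cite{HS}. We know of no earlier estimate of how a preconditioner affects the support selected by a pruned Langevin sampler.

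In this paper, we show that the extension fails, and we determine the size of the failure. A pruned weight returns only if its noise is larger than that of its competitors. This is a comparison of Gaussian tails, and it does not become fairer as the step size decreases. With $s$ of $d$ weights retained, our results are as follows.

(1) Assume small steps, a preconditioner with bounded spectrum, and a drift that is coordinatewise a linear restoring force plus a bounded term. Suppose that $s+m$ diagonal entries of the preconditioner are at least $v$. As the steps vanish, a weight whose entry is at most $v'<v$ is retained with frequency $O(sm^{-\gamma})$ for every $\gamma<v/v'$ (Theorem~\ref{thm:main}). For Gaussian posteriors with bounded means and spectrum, an atomless limiting distribution of variances and a fixed pruning rate, the exact inverse Hessian therefore selects the weights of largest variance as $d\to\infty$, whatever the means are (Corollary~\ref{cor:gauss}).

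(2) The failure is already present for $d=2$ and $s=1$. Take independent weights $\mathcal N(z,1)$ and $\mathcal N(0,\kappa)$, the exact inverse Hessian and vanishing steps. As $\kappa\to\infty$, the long-run threshold for retaining the first weight is $z^2=2c_*\sqrt\kappa$, with $c_*$ an explicit integral (Theorem~\ref{thm:two}). The threshold for the sparse posterior is $z^2=\log\kappa$.

(3) With $d/2$ weights of each of these two kinds, $s\le d/4$ and fixed $\kappa>1$, the threshold as $d\to\infty$ is $z^2=2(\kappa-1)\log d$ (Theorem~\ref{thm:high}). The sparse posterior needs only $z\to\infty$. This example also shows that the exponent $v/v'$ in (1) cannot be increased.

Section~\ref{sec:prelim} describes the recursion and the scope of the analysis. Section~\ref{sec:method} develops estimates for the weights near zero. Section~\ref{sec:conv} turns them into upper and lower bounds on inclusion frequencies. The two examples are treated in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

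\section{Preliminary}\label{sec:prelim}

\subsection{Preconditioned SGLD and its bias}

Let $U$ be the negative log posterior on $\R^d$, and let $\nabla\tilde U$ be a mini-batch estimate of its gradient. At unit temperature, a preconditioned Langevin step from $\beta_k$ is
\begin{equation}\label{eq:step}
y_k=\beta_k+\eps_kb_k+\sigma_k\xi_k,\qquad b_k=-G_k\nabla\tilde U(\beta_k),\qquad \sigma_k=\sqrt{2\eps_k}.
\end{equation}
We write $\E_k$ and $\PP_k$ for conditioning on the past, including $\beta_k$, $G_k$ and $b_k$. Under $\PP_k$, the noise $\xi_k$ has law $\mathcal N(0,G_k)$. The average of a test function $\phi$ is estimated by
\[
\hat\phi=\frac1{S_K}\sum_{k<K}\eps_k\phi(\beta_k),\qquad S_K=\sum_{k<K}\eps_k .
\]
For $\beta_{k+1}=y_k$, Theorem 2 of \cite{WDL} states a bias of order
\begin{equation}\label{eq:wdl}
\frac1{S_K}\Big(1+\sum_{k<K}\omega_k\eps_k+\sum_{k<K}\eps_k^2\Big)+\triangle .
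\end{equation}
Here $\omega_k\to0$ is the adaptation rate of $G_k$, and $\triangle$ is the error of the Hessian approximation.

\subsection{Magnitude pruning}

Fix $1\le s<d$. Let $P_s$ keep the $s$ entries of largest magnitude and set the others to zero. We study
\begin{equation}\label{eq:prune}
\beta_{k+1}=P_s(y_k),
\end{equation}
started from a deterministic $\beta_0$ with exactly $s$ nonzero entries. Almost surely there are no ties, and the support $\I_k$ of $\beta_k$ has $s$ elements. We call the weights in $\I_k$ \emph{active}. The \emph{inclusion frequency} of weight $j$ is
\[
p_j(K)=\frac1{S_K}\sum_{k<K}\eps_k\,\PP(j\in\I_k).
\]
The natural reference is the \emph{sparse posterior} $\pi_s$. It has density proportional to $e^{-U}$ with respect to the sum of the Lebesgue measures on the $s$-dimensional coordinate subspaces.

Recursion \eqref{eq:step}--\eqref{eq:prune} combines the update analyzed in Section 4 of \cite{WDL} with the pruning step of their Algorithm 2, at a fixed sparse rate. Their pseudocode also normalizes the drift and noise vectors. Their analysis omits this normalization, and so does ours. Our results do not concern variants that freeze pruned weights permanently.

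\section{Main Method}\label{sec:method}

\begin{assumption}\label{as:model}
There are constants $0<\lambda\le1\le\Lambda$ and $B\ge1$ such that $\|\beta_0\|_\infty\le B$ and, almost surely for all $k$ and $i$,
\[
\lambda I\preceq G_k\preceq\Lambda I,\qquad b_{k,i}=-a_{k,i}\beta_{k,i}+c_{k,i},\qquad \lambda\le a_{k,i}\le\Lambda,\qquad |c_{k,i}|\le B .
\]
\end{assumption}

This covers a Gaussian posterior $\mathcal N(\mu,\Sigma)$ with exact gradients and $G_k=\Sigma$, since then $b_k=\mu-\beta_k$. The matrix $\Sigma$ may be dense. It also covers adaptive diagonal preconditioners with a standard Gaussian prior, when the mini-batch log likelihood has bounded partial derivatives.

\begin{assumption}\label{as:step}
The steps $\eps_k>0$ are deterministic and nonincreasing, and $\eps_0\log(ed/s)\le\eps_*$ for a sufficiently small constant $\eps_*=\eps_*(\lambda,\Lambda,B)$.
\end{assumption}

We take $\eps_*\le\min\{1/(32\Lambda),B^{-2}\}$, so that $\eps_kB\le\sigma_k\le1/2$. One further restriction is made in Lemma~\ref{lem:life}. We drop the index $k$ when discussing a single step. The letter $Z$ denotes a standard normal variable. The letter $C_0$ denotes constants bounded by a fixed polynomial in $B$, $\Lambda$ and $1/\lambda$.

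\subsection{Crowding of small weights}

A pruned weight can return only by displacing an active weight that is close to zero. We first bound the number of such weights.

\begin{lemma}\label{lem:moment}
We have $\sup_k\E|\beta_k|^2\le C_0s$.
\end{lemma}

\begin{proof}
Let $f(x)=(|x|-1)_+^2$. For active $i$,
\[
(|\beta_i+\eps b_i|-1)_+\le(1-\lambda\eps)(|\beta_i|-1)_++\eps B .
\]
The square is convex and $f'$ is $2$-Lipschitz, so
\[
\E_kf(y_i)\le(1-\lambda\eps)f(\beta_i)+\eps(B^2/\lambda+2\Lambda).
\]
For inactive $i$, we have $f(y_i)\le\sigma^2\xi_i^2\one\{\sigma|\xi_i|>1/2\}$. By Cauchy--Schwarz and Assumption~\ref{as:step},
\[
\E_kf(y_i)\le5\Lambda\eps\, e^{-1/(32\Lambda\eps)}\le5\Lambda\eps s/d .
\]
Thus $u_k=\E\sum_if(\beta_{k,i})$ satisfies $u_{k+1}\le(1-\lambda\eps_k)u_k+C_0s\eps_k$. Since $u_0\le sB^2$, we get $u_k\le C_0s$. Finally, $\E|\beta_k|^2\le2u_k+2s$.
\end{proof}

Put $\alpha=\lambda/(2\Lambda)$, and define
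\[
A_k=\sum_{i\in\I_k}\frac{\sigma_k^2}{(\beta_{k,i}^2+\sigma_k^2)^{3/2}},\qquad
A_k'=\sum_{\substack{i,j\in\I_k\\ i\ne j}}\frac1{(\beta_{k,i}^2+\beta_{k,j}^2+\sigma_k^2)^{(1+\alpha)/2}} .
\]
The first estimate below is a discrete form of Tanaka's formula. The second uses the usual radial barrier for uniformly elliptic operators.

\begin{lemma}\label{lem:crowd}
For every deterministic nonincreasing sequence $w_k\in[0,1]$,
\[
\sum_{k<K}w_k\eps_k\,\E\Big[\frac{A_k}{s}+\frac{A_k'}{s^2}\Big]\le C_0\Big(1+\sum_{k<K}w_k\eps_k\Big).
\]
\end{lemma}

\begin{proof}
Let $Y_t=\beta+tb+\sqrt{2t}\,\xi$. For smooth $f$ with bounded Hessian,
\begin{equation}\label{eq:ito}
\E_kf(y)-f(\beta)=\int_0^\eps\E_k\big[b\cdot\nabla f(Y_t)+\operatorname{tr}(G\nabla^2f(Y_t))\big]\,dt .
\end{equation}
Also, $\E_kY_{t,i}^2+\sigma^2\le(3+\Lambda)(\beta_i^2+\sigma^2)$ for $t\le\eps$.

The function $f_1(x)=(x^2+\sigma^2)^{1/2}$ has $|f_1'|\le1$ and $f_1''=\sigma^2(x^2+\sigma^2)^{-3/2}$. By \eqref{eq:ito} and Jensen's inequality,
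\begin{equation}\label{eq:f1}
\E_kf_1(y_i)-f_1(\beta_i)\ge\eps\big[C_0^{-1}\sigma^2(\beta_i^2+\sigma^2)^{-3/2}-|b_i|\big].
\end{equation}

On $\R^2$, let $\varrho=|x|^2+\sigma^2$ and $f_2=\varrho^{(1-\alpha)/2}$. Let $G'$ and $b'$ be the restrictions of $G$ and $b$ to two coordinates $i,j$, and let $g_1\le g_2$ be the eigenvalues of $G'$. Since $g_1-\alpha g_2\ge\lambda/2$,
\[
\operatorname{tr}(G'\nabla^2f_2)=(1-\alpha)\varrho^{-\frac{1+\alpha}2}\Big(g_1+g_2-(1+\alpha)\frac{x^TG'x}{\varrho}\Big)\ge\frac\lambda4\varrho^{-\frac{1+\alpha}2}.
\]
Distinguishing whether $|b'|\le\lambda\varrho^{-1/2}/8$, we also have
\[
|b'\cdot\nabla f_2|\le|b'|\varrho^{-\alpha/2}\le\frac\lambda8\varrho^{-\frac{1+\alpha}2}+\frac8\lambda(1+|b'|^2).
\]
Hence \eqref{eq:ito} and Jensen's inequality give
\begin{equation}\label{eq:f2}
\E_kf_2(y_i,y_j)-f_2(\beta_i,\beta_j)\ge\eps\big[C_0^{-1}(\beta_i^2+\beta_j^2+\sigma^2)^{-\frac{1+\alpha}2}-C_0(1+b_i^2+b_j^2)\big].
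\end{equation}

Let $F_k=s^{-1}\sum f_1(\beta_{k,i})+s^{-2}\sum f_2(\beta_{k,i},\beta_{k,j})$, with $\sigma=\sigma_k$ and sums over active weights and distinct active pairs. This is a symmetric nondecreasing function of the $s$ active magnitudes. The ordered magnitudes of $\beta_{k+1}$ dominate those of $(y_{k,i})_{i\in\I_k}$, so the change of support can only increase it. By concavity, replacing $\sigma_k$ by $\sigma_{k+1}$ decreases it by at most
\[
r_k=\sigma_k-\sigma_{k+1}+\sigma_k^{1-\alpha}-\sigma_{k+1}^{1-\alpha},
\]
and $\sum_kr_k\le2$. By \eqref{eq:f1}, \eqref{eq:f2} and Lemma~\ref{lem:moment},
\[
C_0^{-1}\eps_k\E[A_k/s+A_k'/s^2]\le\E F_{k+1}-\E F_k+r_k+C_0\eps_k,\qquad 0\le\E F_k\le C_0 .
\]
Multiply by $w_k$ and sum by parts.
\end{proof}

For $l\ge1$, let $N(l)=\#\{i\in\I_k:|y_i|\le l\sigma\}$.

\begin{lemma}\label{lem:count}
For every event $E$ and every $\delta\in(0,1)$,
\begin{align*}
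\E_k[N(l)\one_E]&\le C_\delta\Lambda^{3/2}l^3\sigma A_k\,\PP_k(E)^{1-\delta},\\
\E_k[N(l)(N(l)-1)\one_E]&\le C_\delta\Lambda^{3/2}l^3\sigma^{1+\alpha}A_k'\,\PP_k(E)^{1-\delta}.
\end{align*}
\end{lemma}

\begin{proof}
If $|y_i|\le l\sigma$, then $|\beta_i|/2\le\sigma(l+1+|\xi_i|)$. Therefore
\begin{align*}
\one\{|y_i|\le l\sigma\}&\le C(l+|\xi_i|)^3\sigma^3(\beta_i^2+\sigma^2)^{-3/2},\\
\one\{|y_i|,|y_j|\le l\sigma\}&\le C(l+|\xi_i|+|\xi_j|)^3\sigma^{1+\alpha}(\beta_i^2+\beta_j^2+\sigma^2)^{-(1+\alpha)/2}.
\end{align*}
Multiply by $\one_E$, apply H\"older's inequality, and sum over the active indices.
\end{proof}

\subsection{The lifetime of an active weight}

We say that weight $j$ \emph{restarts} at step $k$ on the event
\[
J_j=J_{k,j}=\{j\in\I_{k+1},\ \beta_{k,j}y_{k,j}\le0\}.
\]
Thus $j$ either enters the support, or changes sign and is kept. The next lemma bounds the time spent in the support in terms of restarts.

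Choose $\lambda_j\in[\lambda,1]$ and $B_j\in[1,B]$ such that $a_{k,j}\ge\lambda_j$, $(G_k)_{jj}\ge\lambda_j$ and $|c_{k,j}|\le B_j$ for all $k$. The choice $\lambda_j=\lambda$, $B_j=B$ is always allowed. Put
\[
H_j=4\exp\big((B_j+2)^2/(2\lambda_j^2)\big).
\]

\begin{lemma}\label{lem:life}
There is an increasing $H_j$-Lipschitz function $V$ with $V(0)=0$ such that the functions
\[
V_k(x)=\big(V(|x|)+2H_j\sqrt\Lambda\,\sigma_k\big)\one\{x\ne0\}
\]
satisfy
\begin{equation}\label{eq:super}
\E_k[V_k(y_j)\one\{\beta_jy_j>0\}]\le V_k(\beta_j)-\eps_k\qquad\text{when }j\in\I_k .
\end{equation}
Consequently,
\begin{equation}\label{eq:life}
S_K\,p_j(K)\le H_j(B+\sqrt\Lambda)+2H_j\sqrt\Lambda\sum_{k<K}\E\big[(|y_{k,j}|+\sigma_k)\one_{J_{k,j}}\big].
\end{equation}
\end{lemma}

\begin{proof}
For $x\ge0$, let
\[
V'(x)=2\exp\big((B_j+2-\lambda_jx)_+^2/(2\lambda_j^2)\big).
\]
Extend $V$ to $\R$ so that $0<V'\le H_j$ and $V''$ is bounded and Lipschitz. Put $\bar b(x)=\max\{B_j-\lambda_jx,-1\}$. On $[0,\infty)$ we have $V''\le0$ and
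\[
\bar bV'+\lambda_jV''=\big(\bar b-(B_j+2-\lambda_jx)_+\big)V'\le-2 .
\]
By symmetry we may assume $x=\beta_j>0$. Then $b_j\le\bar b(x)$, and monotonicity and Taylor's formula give
\[
\E_kV(y_j)\le\E_kV(x+\eps\bar b(x)+\sigma\xi_j)\le V(x)-2\eps+O(\eps^{3/2})\le V(x)-\eps .
\]
The remainder is bounded in terms of $\lambda,\Lambda,B$, so the last step holds if $\eps_*$ is small enough.

The variable $y_j$ is Gaussian, with mean at least $-\sigma$ and standard deviation at most $\sqrt\Lambda\sigma$. By the monotone likelihood ratio property, its overshoot below zero is largest when the mean is $-\sigma$. Thus $\E_k[-y_j\mid y_j\le0]\le2\sqrt\Lambda\sigma$, and
\[
\E_k\big[(V(y_j)+2H_j\sqrt\Lambda\sigma)\one\{y_j\le0\}\big]\ge0 .
\]
This proves \eqref{eq:super}. For \eqref{eq:life}, note that
\[
0\le V_{k+1}(\beta_{k+1,j})\le V_k(y_j)\one\{\beta_jy_j>0\}+V_k(y_j)\one_{J_j},
\]
take expectations, and sum over $k$.
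\end{proof}

We record a deterministic property of restarts. For integers $l\ge2$, let $E_l=\{l-2\le|\xi_j|<l-1\}$. On $J_j\cap E_l$ we have $|y_j|\le\sigma(1+|\xi_j|)<l\sigma$. Since $j$ is kept, every weight of magnitude at least $l\sigma$ is kept too. Counting the $s$ places gives
\begin{equation}\label{eq:places}
N(l)\ge1+\#\{i\notin\I_k:|y_i|\ge l\sigma\}\qquad\text{on }J_j\cap E_l .
\end{equation}
In particular, Lemma~\ref{lem:count} implies, for $\theta\ge0$,
\begin{equation}\label{eq:tail}
\E_k\big[(|y_j|+\sigma)\one_{J_j}\one\{|y_j|>\theta\sigma\}\big]\le C_\delta\Lambda^{3/2}\eps A_k\sum_{l>\theta,\ l\ge2}l^4e^{-(1-\delta)(l-2)^2/(2G_{jj})}.
\end{equation}

\section{Convergence analysis}\label{sec:conv}

\subsection{Convergence of the support}

Inequality \eqref{eq:places} says that a returning weight must compete with all the inactive weights. To treat correlated noise, we use the following case of Theorem 1(i) of Chen, Dafnis and Paouris \cite{CDP}. If a centered Gaussian vector $X$ has covariance $\Gamma\preceq p\operatorname{diag}(\Gamma)$, then for nonnegative measurable $f_i$,
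\begin{equation}\label{eq:cdp}
\E\prod_if_i(X_i)\le\prod_i\big(\E f_i(X_i)^p\big)^{1/p}.
\end{equation}

\begin{lemma}\label{lem:compete}
Let $0<v_1<v$. Let $Q$ be a set of $m\ge4\Lambda/(v-v_1)$ inactive indices, determined by the past, at which the diagonal of $G$ is at least $v$. Define
\[
D(l)=\#\{n\in Q:|y_n|\ge l\sigma\},\qquad x_l=\frac{v_1m}{4\Lambda}\,q_l,\qquad q_l=\PP(\sqrt{v_1}|Z|\ge l).
\]
Then $\PP_k(D(l)\le x_l\mid\xi_i,\xi_j)\le e^{-x_l/4}$ for all $i,j\notin Q$.
\end{lemma}

\begin{proof}
Conditioning on $\xi_i,\xi_j$ reduces the covariance of $(\xi_n)_{n\in Q}$ by a positive semidefinite matrix of rank at most two and norm at most $\Lambda$. Its trace is at most $2\Lambda$. Hence at least $m/2$ indices of $Q$ have conditional variance at least $v_1$.

Each of these indices satisfies $|y_n|\ge l\sigma$ with conditional probability at least $q_l$, because a nonzero mean only increases this probability. Apply \eqref{eq:cdp} to them with $p=\Lambda/v_1>1$, taking $f_n=1/2$ on this event and $f_n=1$ otherwise. We obtain
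\[
\E_k[2^{-D(l)}\mid\xi_i,\xi_j]\le(1-q_l/2)^{m/(2p)}\le e^{-x_l}.
\]
Markov's inequality finishes the proof, since $1-\log2>1/4$.
\end{proof}

We now state the general bound. The step sizes enter through
\[
e_K=\frac1{S_K}\Big(1+\sum_{k<K}\eps_k^{1+\alpha/2}\Big),
\]
which tends to zero whenever $\eps_k\to0$ and $S_K\to\infty$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:model} and \ref{as:step} hold. Let $0<v'<v$, and let $m\ge1$ be an integer. Suppose that, almost surely at every step, $(G_k)_{jj}\le v'$ and at least $s+m$ diagonal entries of $G_k$ are at least $v$. Let $1<\gamma<v/v'$ and $\tau=\min\{1,\gamma-1\}$. Then, whenever $S_K\ge1$,
\[
p_j(K)\le C\,C_0H_j\Big[\frac1{S_K}+\frac s{m^\gamma}+\Big(\frac sm\Big)^{1+\tau}e_K^\tau\Big],
\]
where $C$ depends only on $\Lambda,v,v',\gamma$.
\end{theorem}

\begin{proof}
Choose $v_1<v$ and $\delta\in(0,1)$ with $\gamma/v_1<(1-\delta)/v'$. We claim that
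\begin{equation}\label{eq:restart}
\E_k[(|y_j|+\sigma)\one_{J_j}]\le C\eps\big[m^{-\gamma}A_k+m^{-1-\tau}A_k^{1-\tau}(\sigma^\alpha A_k')^\tau\big].
\end{equation}
If $m<4\Lambda/(v-v_1)$, this follows from \eqref{eq:tail} with $\theta=0$. Otherwise, the hypothesis provides a set $Q$ as in Lemma~\ref{lem:compete}, and $j\notin Q$. Write $N=N(l)$. By \eqref{eq:places},
\[
\PP_k(J_j\cap E_l)\le\PP_k(E_l,\ N\ge1,\ D(l)\le x_l)+\PP_k(E_l,\ N>1+x_l).
\]
For the first term, sum over the active index $i$ with $|y_i|\le l\sigma$ and condition on $\xi_i,\xi_j$. Lemma~\ref{lem:compete} bounds it by
\[
e^{-x_l/4}\E_k[N\one_{E_l}]\le Cx_l^{-\gamma}\E_k[N\one_{E_l}].
\]
By two applications of Markov's inequality, the second term is at most
\[
\big(x_l^{-1}\E_k[N\one_{E_l}]\big)^{1-\tau}\big(x_l^{-2}\E_k[N(N-1)\one_{E_l}]\big)^\tau .
\]
Use Lemma~\ref{lem:count}, multiply by $(l+1)\sigma$, and sum over $l$. Since $1+\tau\le\gamma$, we get \eqref{eq:restart} provided that
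\[
\sum_{l\ge2}l^4q_l^{-\gamma}e^{-(1-\delta)(l-2)^2/(2v')}<\infty .
\]
This holds by the choice of $v_1$ and $\delta$, because $q_l\ge c\,e^{-(l+1)^2/(2v_1)}$.

Lemma~\ref{lem:crowd}, with $w_k=1$ and with $w_k=\sigma_k^\alpha$, gives
\[
\sum_{k<K}\eps_k\E A_k\le C_0sS_K,\qquad \sum_{k<K}\eps_k\sigma_k^\alpha\E A_k'\le C_0s^2S_Ke_K .
\]
Insert \eqref{eq:restart} in \eqref{eq:life} and apply H\"older's inequality.
\end{proof}

\begin{corollary}\label{cor:gauss}
Consider posteriors $\mathcal N(\mu,\Sigma)$ in dimension $d\to\infty$, with $\lambda I\preceq\Sigma\preceq\Lambda I$ and $\|\mu\|_\infty,\|\beta_0\|_\infty\le B$ for fixed $\lambda,\Lambda,B$. Suppose that $s/d\to\rho\in(0,1)$, and that the empirical distribution of the variances $\Sigma_{ii}$ converges weakly to an atomless law $\nu$. Use exact gradients, $G_k=\Sigma$, and steps satisfying Assumption~\ref{as:step}. Let $\I_*$ index $s$ largest variances. If $d\to\infty$ and $e_K\to0$, at any relative speed, then
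\[
\frac1s\sum_{j\in\I_*}p_j(K)\longrightarrow1 .
\]
\end{corollary}

\begin{proof}
For small $\delta>0$, choose $v'<v$ with $\nu((v,\infty))=\rho+\delta$ and $\nu((v',\infty))=\rho+2\delta$. For large $d$, Theorem~\ref{thm:main} applies with $m=\lfloor\delta d/2\rfloor$. It gives $p_j(K)\to0$ uniformly over all $j$ with $\Sigma_{jj}\le v'$. The remaining indices include $\I_*$, and there are at most $s+3\delta d$ of them. Since $\sum_jp_j(K)=s$ and $\delta$ is arbitrary, the claim follows.
\end{proof}

The limiting support does not depend on the posterior mean. It consists of the weights about which the posterior is least certain.

\subsection{Long-run inclusion frequencies}

To show sharpness we need a bound in the opposite direction. From now on, assume also that
\begin{equation}\label{eq:vanish}
\eps_k\to0,\qquad S_K\to\infty .
\end{equation}
For a fixed problem, take any sequence of $K$ along which every $p_j(K)$ has a limit $p_j$. We write $\av{X_k}$ for the limit of $S_K^{-1}\sum_{k<K}\eps_k\E X_k$ along this sequence, thinned as needed. None of our estimates depends on the sequence chosen. Lemma~\ref{lem:crowd} gives
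\begin{equation}\label{eq:av}
\av{A_k}\le C_0s,\qquad\av{\sigma_k^\alpha A_k'}=0,\qquad\av{\one\{0<|\beta_{k,j}|\le\sigma_k^{3/4}\}}=0 .
\end{equation}
For the last identity, note that the indicator is at most $3\sigma_k^{1/4}A_k$.

\begin{lemma}\label{lem:escape}
Suppose that $(G_k)_{jj}=1$ and $b_{k,j}=z-\beta_{k,j}$, with $z\ge0$. Let $q:\R\to[0,1]$ be nondecreasing and zero on $(-\infty,0]$, and let $\theta\ge0$. Assume that
\[
\PP_k(j\in\I_{k+1}\mid\xi_j)\ge q(y_j/\sigma)\ \text{ when }j\in\I_k,\qquad 1-q(x)\le\tfrac1{30}e^{-2(x-\theta)}\ \text{ for }x\ge\theta .
\]
Define $Tf(x)=\E[f(x+Z)q(x+Z)]$, and $h_0(x)=u-1+e^{-u}$ with $u=(x-\theta)_+$. Then for every $n\ge0$, the function $h=T^nh_0$ is nondecreasing and
\[
p_j\ge c\,e^{z^2/2}\av{\sigma_k^{-1}h(y_{k,j}/\sigma_k)\one\{j\in\I_{k+1}\setminus\I_k\}},
\]
where $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
We first show that $Th_0\ge h_0$. This is clear for $x\le\theta$. For $x>\theta$,
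\[
\E h_0(x+Z)-h_0(x)=\frac12\int_0^1\E h_0''(x+\sqrt tZ)\,dt\ge\frac{\PP(0\le Z\le1)}{2e}\,e^{-(x-\theta)}\ge0.06\,e^{-(x-\theta)} .
\]
On the other hand, $h_0(x)(1-q(x))\le e^{-(x-\theta)}/30$ on $\R$. Inserting $q$ therefore loses at most $(\sqrt e/30)e^{-(x-\theta)}$, which is smaller. Since $T$ preserves order, $Th\ge h$.

The function $h$ is $C^1$, nonnegative and nondecreasing. At $-\infty$, both $h$ and $h'$ decay exponentially. At $+\infty$, both $h(x)-(x-\theta-1)$ and $h'(x)-1$ decay exponentially. Indeed, $h_0$ has these properties, and they are preserved by multiplication by $q$ followed by Gaussian convolution.

Fix a smooth nonzero $f:\R\to[0,1]$ supported in $[1,2]$. Define $W$ on $[0,\infty)$ by
\[
W(0)=0,\qquad W'(x)=e^{(x-z)^2/2}\int_{x-z}^\infty f(u)e^{-u^2/2}\,du .
\]
Then $W$ is smooth, nondecreasing and constant on $[z+2,\infty)$. Moreover,
\[
W''+(z-x)W'\ge-1,\qquad W'(0)=c\,e^{z^2/2}.
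\]
Put $X_k=\sigma_kh(\beta_{k,j}/\sigma_k)\one\{j\in\I_k\}$ and $X_k'=\sigma_kh(y_{k,j}/\sigma_k)\one\{j\in\I_{k+1}\}$. We estimate $\Delta_k=\E_kW(X_k')-W(X_k)$. In the rest of this proof, $O$ and $o$ refer to $k\to\infty$ with the problem and $h$ fixed, uniformly in the state.

Suppose $j$ is inactive. Then $X_k=0$ and $X_k'=O(\sigma(1+|\xi_j|))$. Since $W(x)\ge W'(0)x/2$ near zero, $\Delta_k\ge\frac12W'(0)\E_kX_k'-o(\eps)$.

Suppose $\beta_j<-\sigma^{3/4}$. Then $W(X_k)=o(\eps)$, so $\Delta_k\ge-o(\eps)$. The same bound holds if $\beta_j>z+3$, because then $X_k'\ge z+2$ outside an event of probability $o(\eps)$.

In the remaining cases $j$ is active and $|\beta_j|\le z+3$. We have $|X_k'-X_k|=O(\sigma(1+|\xi|))$. If $j$ is kept, this holds because $h$ is Lipschitz. If $j$ is dropped, it holds because $|y_j|$ is below the magnitude of a weight that has just entered. Also, $Th\ge h$ gives
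\[
\E_kX_k'-X_k\ge\sigma h\big((\beta_j+\eps b_j)/\sigma\big)-\sigma h(\beta_j/\sigma).
\]
By Taylor's formula and $W'\ge0$, we get $\Delta_k\ge-O(\eps)$.

If in addition $\beta_j>\sigma^{3/4}$, the right side of the last display is $\eps b_j+o(\eps)$, and $X_k=\beta_j+O(\sigma)$. For large $k$, weight $j$ is kept whenever $|\xi|\le\sigma^{-1/8}$, so $X_k'-X_k=\sigma\xi_j+o(\sigma)$ in $L^2$. Taylor's formula now gives
\[
\Delta_k\ge\eps\big(b_jW'(\beta_j)+W''(\beta_j)\big)-o(\eps)\ge-\eps-o(\eps).
\]

Finally, $h(x)-xh'(x)$ is bounded, so $|X_{k+1}-X_k'|=O(\sigma_k-\sigma_{k+1})$. Since $W$ is bounded and Lipschitz, the sums $\sum_{k<K}\E\Delta_k$ are bounded. Divide by $S_K$, and use the last identity in \eqref{eq:av} together with $\sigma/\eps=2/\sigma$.
\end{proof}

\section{Examples}\label{sec:ex}

In both examples the gradients are exact and the preconditioner is constant. We take $z\ge0$ and $B=1+z$, and allow any start with $\|\beta_0\|_\infty\le B$. In particular, the chain may start at a mode of the sparse posterior. The steps are arbitrary subject to Assumption~\ref{as:step} and \eqref{eq:vanish}. The limit $K\to\infty$ is taken first.

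\subsection{2D Gaussian distribution}

Let $d=2$ and $s=1$. The posterior is $\mathcal N(z,1)\otimes\mathcal N(0,\kappa)$, and $G_k=\operatorname{diag}(1,\kappa)$ is its exact inverse Hessian. Under $\pi_1$, the odds in favor of the first weight are $e^{z^2/2}/\sqrt\kappa$. Define
\[
\chi(t)=\PP(|Z|\le t),\qquad\psi(t)=\sqrt{-2\log\chi(t)}\quad(t>0),\qquad c_*=\int_0^\infty\psi(t)\,dt<\infty .
\]

\begin{theorem}\label{thm:two}
Let $\kappa\to\infty$ and $z^2/(2\sqrt\kappa)\to r\in[0,\infty)$. If $r<c_*$, then
\[
p_1=\exp\big((r-c_*+o(1))\sqrt\kappa\big).
\]
If $r>c_*$, then $p_1\to1$.
\end{theorem}

\begin{proof}
We have $\lambda=1$, $\Lambda=\kappa$ and $C_0=\kappa^{O(1)}$. We may take $H_1=e^{(r+o(1))\sqrt\kappa}$ and $H_2=O(1)$. When weight 1 is active, it is kept with probability $\chi(|y_1|/(\sigma\sqrt\kappa))$ given $\xi_1$.

\emph{Upper bound.} Fix $\delta,L>0$, and define the concave function
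\[
\Theta(t)=\int_0^t\psi(\min\{u,L\}+\delta)\,du .
\]
Put
\[
M_k(x)=\eta\sigma_k\exp\Big(\sqrt\kappa\,\Theta\Big(\frac{|x|}{\sigma_k\sqrt\kappa}\Big)\Big),\qquad\eta=H_1\sqrt\kappa(L+2)e^{-\sqrt\kappa\,\Theta(L)} .
\]
Let $V_k$ be the function of Lemma~\ref{lem:life} for weight 1, and let $\hat V_k=\min\{V_k,M_k\}$. At $|x|=t\sigma\sqrt\kappa$ we have $V_k(x)\le H_1\sigma\sqrt\kappa(t+2)$. Hence $\hat V_k=V_k$ for $t\ge L$, once $\sqrt\kappa\,\psi(L+\delta)\ge1$. For fixed $\kappa$, it follows that $\hat V_k(x)$ is Lipschitz as a function of $\sigma_k$, uniformly in $x$.

Suppose $|\beta_1|=t\sigma\sqrt\kappa$ with $0<t\le L$. Write $\operatorname{sign}(\beta_1)y_1/\sigma=t\sqrt\kappa+\zeta+Z$, where the drift $\zeta$ tends to zero uniformly as $k\to\infty$. Put $w=\psi(t+\delta)$, so that $e^{w^2/2}=1/\chi(t+\delta)$. By concavity of $\Theta$ and a Gaussian shift,
\begin{align*}
\frac{\E_k[M_k(y_1)\one\{1\in\I_{k+1},\ \beta_1y_1>0\}]}{M_k(\beta_1)}
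&\le\E\Big[e^{w(\zeta+Z)}\chi\Big(t+\frac{\zeta+Z}{\sqrt\kappa}\Big)\Big]\\
&\le e^{w\zeta}\,\frac{\chi(t)+C_\delta/\sqrt\kappa}{\chi(t+\delta)} .
\end{align*}
This is at most one, uniformly in $t\le L$, for large $\kappa$ and then large $k$. Together with \eqref{eq:super}, it gives, for large $k$,
\[
\eps_k\one\{|\beta_1|>L\sigma_k\sqrt\kappa\}\le\hat V_k(\beta_{k,1})-\E_k\hat V_{k+1}(\beta_{k+1,1})+\E_k[M_k(y_1)\one_{J_1}]+O(\sigma_k-\sigma_{k+1}).
\]
By \eqref{eq:places} and Lemma~\ref{lem:count} with exponent $1/2$,
\[
\E_k[M_k(y_1)\one_{J_1}]\le\eta\sigma\sum_{l\ge2}e^{\psi(\delta)l}\,\E_k[N(l)\one_{E_l}]\le C_\delta\kappa^{3/2}\eta\,\eps A_k .
\]
Averaging and using \eqref{eq:av}, we obtain
\[
p_1\le\eta\kappa^{O(1)}=\exp\big((r-\Theta(L)+o(1))\sqrt\kappa\big).
\]
As $\delta\to0$ and $L\to\infty$, we have $\Theta(L)\to c_*$.

\emph{Lower bound.} Lemma~\ref{lem:escape} applies with $q(x)=\chi(x/\sqrt\kappa)$ and $\theta=4\kappa$. We estimate $T^nh_0(0)$ by following an explicit path. The function $u(x)=\psi(x/\sqrt\kappa)+1/\kappa$ is continuous and decreasing, with $u(0+)=\infty$. We can therefore define
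\[
x_0=0,\qquad x_i-x_{i-1}=u_i:=u(x_i).
\]
Let $n$ be the first index with $x_n\ge\theta+1$. Then $n=O(\kappa^2)$, $q(x_i)\ge e^{-u_i^2/2}$, and
\[
\mathcal E:=\sum_{i\le n}u_i^2\le\int_0^{x_n}u(x)\,dx\le c_*\sqrt\kappa+O(1).
\]
Let $R_i=Z_1+\dots+Z_i$ be a standard Gaussian random walk, and let $\Omega=\{R_i\ge0\text{ for all }i\le n\}$. Monotonicity, followed by the shift $Z_i\mapsto Z_i+u_i$, gives
\[
T^nh_0(0)\ge e^{-1-\mathcal E/2}\,\PP(R_i\ge x_i\text{ for all }i\le n)=e^{-1-\mathcal E}\,\E\big[e^{-\sum u_iZ_i}\one_\Omega\big].
\]
By Sparre Andersen's formula \cite[Chapter XII]{Fel}, $\PP(\Omega)=\binom{2n}n4^{-n}\ge1/(2n+1)$. Also,
\[
\PP\Big(\sum u_iZ_i>\kappa^{1/3}\Big)\le e^{-\kappa^{2/3}/(2\mathcal E)}\le\PP(\Omega)/2
\]
for large $\kappa$. Hence $T^nh_0(0)\ge e^{-(c_*+o(1))\sqrt\kappa}$.

Let $\mathcal R=\av{\sigma_k^{-1}\one\{1\in\I_{k+1}\setminus\I_k\}}$. Given that weight 1 enters, $y_1$ is positive with probability at least $1/2$. Lemma~\ref{lem:escape} therefore yields
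\begin{equation}\label{eq:p1}
p_1\ge e^{(r-c_*+o(1))\sqrt\kappa}\,\mathcal R .
\end{equation}

It remains to bound $\mathcal R$ from below. Apply \eqref{eq:life} to weight 2. By \eqref{eq:tail} and \eqref{eq:av}, restarts with $|y_2|>\kappa\sigma$ contribute $o(1)$. Thus
\[
1-p_1=p_2\le C\kappa^{3/2}\av{\sigma_k^{-1}\one_{J_{k,2}}}+o(1).
\]
A restart of weight 2 is an entry or a sign change. Entries of the two weights alternate and $\sigma_k$ is nonincreasing, so entries contribute at most $\mathcal R$ to the last average.

Given that weight 2 is active and $\beta_2y_2\le0$, we have $|y_2|\le\sigma$ with probability at least $\chi(\kappa^{-1/2})$, by the monotone likelihood ratio property. Independently, $y_1>\sigma$ with probability at least $\PP(Z>1)$. If both events occur, weight 1 enters. So sign changes contribute at most $C\sqrt\kappa\,\mathcal R$.

We conclude that $1-p_1\le C\kappa^2\mathcal R+o(1)$. With \eqref{eq:p1},
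\[
p_1\ge(1-p_1-o(1))\,e^{(r-c_*+o(1))\sqrt\kappa}.
\]
For $r<c_*$ this matches the upper bound. For $r>c_*$ it forces $p_1\to1$.
\end{proof}

Take $0<r<c_*$ and the smooth test function $\phi(\beta)=\beta_1^2/(1+\beta_1^2)$. As $\kappa\to\infty$, its mean tends to one under both the posterior and the sparse posterior. But $\E\hat\phi\le p_1(K)$. For one sufficiently large $\kappa$, the long-run bias is therefore arbitrarily close to the whole range of $\phi$, whereas \eqref{eq:wdl} with $\triangle=0$ tends to zero.

\subsection{High-dimensional Gaussian distribution}

Let $d$ be even and $1\le s\le d/4$. The posterior is a product of $d/2$ \emph{informative} weights $\mathcal N(z,1)$ and $d/2$ \emph{null} weights $\mathcal N(0,\kappa)$, with $\kappa>0$ fixed. The preconditioner is diagonal. Its entries are $1$ for the informative weights and a fixed $g\ge1$ for the null weights. The case $g=1$ is the unpreconditioned sampler. For $\kappa\ge1$, the case $g=\kappa$ is the exact inverse Hessian.

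Let $P(n)$ be the probability under $\pi_s$ that the support contains $n$ null weights. Counting supports gives
\[
(n+1)P(n+1)=\frac{(d/2-n)(s-n)}{d/2-s+n+1}\sqrt\kappa\,e^{-z^2/2}P(n)\le2s\sqrt\kappa\,e^{-z^2/2}P(n).
\]
Thus the expected informative share of the support under $\pi_s$ is at least $1-2\sqrt\kappa e^{-z^2/2}$, for all $d$. The corresponding share for the sampler is
\[
\bar p=\frac1s\sum_{j\text{ informative}}p_j .
\]

\begin{theorem}\label{thm:high}
Let $d\to\infty$ and $z^2/(2\log d)\to r\in[0,\infty)$. If $r<g-1$, then
\[
\bar p=d^{\,r-(g-1)+o(1)} .
\]
If $r>g-1$, then $\bar p\to1$.
\end{theorem}

\begin{proof}
Assumption~\ref{as:model} holds with $\lambda,\Lambda$ depending only on $g,\kappa$, so $C_0=d^{o(1)}$. For informative weights take $\lambda_j=1$ and $B_j=1+z$, which gives $H_j=d^{r+o(1)}$. For null weights take $B_j=1$, which gives $H_j=O(1)$.

If $g>1$, apply Theorem~\ref{thm:main} with $v=g$, $v'=1$, $m=\lfloor d/4\rfloor$ and $\gamma$ arbitrarily close to $g$. Summing over the informative weights gives $\bar p\le d^{r+1-g+o(1)}$.

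For the lower bound, fix $\delta>0$ and put
\[
\theta=\sqrt{2g(1+\delta)\log d},\qquad\mathcal R=\av{\sigma_k^{-1}\one\{N(\theta)\ge1\}} .
\]
An active weight is kept if its magnitude exceeds $|y_i|$ for all inactive $i$. For large $d$, Lemma~\ref{lem:escape} therefore applies to each informative weight with this $\theta$, with $n=0$, and with
\[
q(x)=\big(1-2d\,e^{-(x-1)^2/(2g)}\big)_+\one\{x\ge1\}.
\]
Let $j$ be informative and inactive. Consider the events that $\xi_j\ge\theta+1$, that every other inactive weight has $|y_i|\le\theta\sigma$, and that $N(\theta)\ge1$. They are independent under $\PP_k$, and the second has probability at least $1/2$. When all three occur, $j$ enters and $h_0(y_j/\sigma)\ge1/e$. At every step, at least $d/4$ informative weights are inactive. Summing Lemma~\ref{lem:escape} over $j$, we obtain
\begin{equation}\label{eq:share}
s\bar p\ge c\,e^{z^2/2}d\,\PP(Z\ge\theta+1)\,\mathcal R=d^{\,r+1-g(1+\delta)+o(1)}\,\mathcal R .
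\end{equation}

Next, sum \eqref{eq:life} over the null weights. At most $N(\theta)$ kept weights have magnitude at most $\theta\sigma$. For the larger restarts use \eqref{eq:tail}, with its parameter chosen small compared with $\delta$. This gives
\[
s(1-\bar p)\le C\theta\av{\sigma_k^{-1}N(\theta)}+Cd^{-\delta/2}\av{A_k}.
\]
The last term is $o(s)$ by \eqref{eq:av}. Moreover, $N\le\one\{N\ge1\}+N(N-1)$ for $N=N(\theta)$, and $\av{\sigma_k^{-1}N(N-1)}=0$ by Lemma~\ref{lem:count} and \eqref{eq:av}. Hence $s(1-\bar p)\le C\theta\mathcal R+o(s)$. With \eqref{eq:share},
\[
\bar p\ge(1-\bar p-o(1))\,d^{\,r+1-g(1+\delta)+o(1)} .
\]
Since $\delta$ is arbitrary, both assertions follow.
\end{proof}

For $z=0$ and $g>1$, the average inclusion frequency in the first group is $s\,d^{-g+o(1)}$. Theorem~\ref{thm:main} is therefore false for every $\gamma>v/v'$.

The threshold depends on the preconditioner $g$ and not on the posterior variance $\kappa$. For $0<r<\kappa-1$, the informative share tends to one without preconditioning and to zero with the exact inverse Hessian. This happens although a typical informative weight is much larger than a typical null weight under the posterior.

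The loss in this example can be avoided by ranking the weights by $|y_i|/\sqrt{G_{ii}}$. In the variables $\beta_i/\sqrt{G_{ii}}$, this is the sampler with $g=1$ and a rescaled null variance. By Theorem~\ref{thm:high}, it has $\bar p\to1$ for every $r>0$. With the exact inverse Hessian, this ranking is the saliency of LeCun, Denker and Solla \cite{OBD}.

\section{Conclusion}\label{sec:concl}

We showed that the bias bound for Hessian preconditioned SGLD does not extend to magnitude pruning at every step with pruned weights free to return. The obstruction persists with exact gradients, an exact Hessian and vanishing steps. Under a coordinatewise condition on the drift, we bounded the inclusion frequency of weights with a small diagonal entry, and the exponent in this bound is sharp. In two Gaussian examples we found the exact signal strength needed to overcome the effect.

The drift condition does not cover general deep networks, and we have not determined how unequal the diagonal of the averaged L-BFGS matrix is in a given application. It remains open whether an inexpensive pruning rule can make the sampler consistent for a dense preconditioner.

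\end{document}
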